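\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Xf}{\overrightarrow{X}}
\newcommand{\Yf}{\overrightarrow{Y}}
\newcommand{\xf}{\overrightarrow{x}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\eT}{\mbox{$\epsilon$-transducer}}

\title{Computational Mechanics of Probed Channels:\\
A short proof of $\epsilon$-transducer optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \eT\ models a communication channel by grouping the input-output pasts
after which the channel responds identically. Barnett and Crutchfield's
optimality theorem identifies it as the channel's unique, maximally predictive,
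minimal unifilar presentation. We give a short proof for stationary causal
channels over countable alphabets, with any number of states. Its device is a
\emph{probe}: keep the past of the input process and replace its future by
independent noise. The chain rule and one integration then show that, under any
input, the causal states have the least entropy among rivals that are prescient
under its probe. These include all rivals prescient under every input. When that
entropy is finite, the minimizer is unique almost everywhere. The original
statement does not spell out these provisos, but examples show that minimality
fails if prescience is tested on stationary inputs alone and that uniqueness
fails at infinite entropy.
\end{abstract}

\tableofcontents

\section{Introduction}

A device that transforms one time series into another generally has to remember
something. How much must it remember? And is there only one most economical way
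to do so?

Barnett and Crutchfield \cite{BC} answer both questions with the \eT. Their main
result has three parts. The transducer's states predict future output as well as
the entire past does. No equally predictive, or \emph{prescient}, rival has
smaller entropy. And a prescient rival with the same entropy is a relabeling of
the same states.

The obstacle to a proof is that prescience is a single number, averaged over
input futures, while a causal state specifies the response to every input word.
Worse, the input future may reveal part of the past and so do the rival's
remembering for it. One observation removes both difficulties. State entropy
depends only on the distribution of \emph{pasts}, so we may replace the input's
future by independent noise without changing any quantity to be minimized. The
noise tries every word and reveals nothing. Integrating it out expresses the
causal state as a function of the rival state, and the theorem follows.

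Two points of scope should be stated at the outset. First, Ref.~\cite{BC} does
not say under which input prescience is measured. We prove minimality for each
input against all rivals that are prescient under every input, and we use that
hypothesis for just one input, the probe. The probe is usually nonstationary.
This cannot be avoided: with stationary tests alone the statement is false.
Second, uniqueness requires finite entropy, and it too is false otherwise.

We assume basic probability and information theory and postpone earlier work to
the Discussion. We first fix notation, introduce two examples, and construct the
\eT. Section~\ref{sec:opt} contains the proof. We then return to the examples to
justify the two provisos. An appendix gives conditions under which prescience
may be measured with the driving input itself.

\section{Channels and their Probes}

The input and output alphabets $\mathcal{X}$ and $\mathcal{Y}$ are finite or
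countable. We write $X_{i:j}=X_i\cdots X_{j-1}$. All maps are Borel, and all
random variables take values in standard Borel spaces.

\begin{definition}
A \emph{channel} is a probability kernel $x\mapsto\nu_x$ from
$\mathcal{X}^{\mathbb{Z}}$ to $\mathcal{Y}^{\mathbb{Z}}$. It is
\emph{stationary} if shifting $x$ shifts $\nu_x$. It is \emph{causal} if, for
every $t$, the law of $Y_{-\infty:t}$ under $\nu_x$ depends only on
$x_{-\infty:t}$.
\end{definition}

Throughout, the channel is stationary and causal; it need not be ergodic. An
\emph{input process} $X$ is any random input sequence, stationary or not.
Together with the channel it determines a joint law for $(X,Y)$. The
\emph{joint past} at time $t$ is $Z_t=(X,Y)_{-\infty:t}$. We abbreviate $Z=Z_0$,
$\Xf=X_{0:\infty}$, and $\Yf=Y_{0:\infty}$.

\begin{definition}
Let $q$ be a law on input futures that gives every initial word $u$ a positive
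probability $q(u)$, such as an IID law of full support. The corresponding
\emph{probe} of $X$ is the input process $X^*$ whose past is distributed as that
of $X$ and whose future is drawn independently from $q$.
\end{definition}

By causality, the law of $Z$ given the whole input depends only on the input's
past. Therefore:
\begin{equation}
\begin{gathered}
Z \text{ has the same law under } X^* \text{ as under } X, \text{ and}\\
Z \text{ is independent of } \Xf \text{ under } X^*.
\end{gathered}
\label{eq:probe}
\end{equation}

\section{Example Channels}

Two channels will mark the limits of the theorem. The binary \emph{Delay
Channel} \cite{BC} has $Y_t=X_{t-1}$. We will drive it with the \emph{Period-2
Process}, which alternates $0$ and $1$ with a uniformly random phase.

The \emph{Sticky Channel} ignores its input and emits a stationary Markov chain
on $\{0,1,2,\ldots\}$. At each step it tosses a fair coin. On heads it repeats
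its last output, and on tails it draws a new one from a fixed distribution $p$
of full support and infinite entropy. Each $Y_t$ has distribution $p$.

\section{$\epsilon$-Transducer}

Two joint pasts are causally equivalent when they give the same conditional law
of future output given future input, that is, the same \emph{morph}. It is
convenient to let the morph itself be the state. Reference~\cite{BC} takes these
conditional laws as given. We construct them here, to make clear that they do
not depend on the input process.

A \emph{joint word} $w=(u,v)$ consists of an input word and an output word of a
common length $L\geq0$. There are countably many. For a joint past
$z=(x,y)_{-\infty:0}$, continue the input so that $x_{0:L}=u$ and set:
\begin{equation}
\epsilon(z)(u,v)=\lim_{n\to\infty}
\frac{\nu_x(Y_{-n:L}=y_{-n:0}\,v)}{\nu_x(Y_{-n:0}=y_{-n:0})}~.
\label{eq:limit}
\end{equation}
By causality, the rest of the continuation is irrelevant. Call $z$
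\emph{allowed} if all the denominators are positive, all the limits exist, and
$s=\epsilon(z)$ satisfies $\sum_b s\big(w(a,b)\big)=s(w)$ for every joint word
$w$ and input symbol $a$. The \emph{causal states} are the functions
$\epsilon(z)$ for allowed $z$. Write $S_t=\epsilon(Z_t)$ and $S=S_0$.

L\'evy's upward theorem \cite{Williams} says that conditional probabilities
given increasing $\sigma$-algebras converge almost surely to the conditional
probability given their join. So for every $x$, the limit in
Eq.~(\ref{eq:limit}) is a version of $\nu_x(Y_{0:L}=v\mid Y_{-\infty:0})$. Under
every input process, then, $Z$ is almost surely allowed and:
\begin{equation}
\Prob\big(Y_{0:L}=v\,\big|\,Z,\Xf\big)=S(X_{0:L},v)~.
\label{eq:morph}
\end{equation}
Since the channel is stationary, the same holds at every time.

Now append to an allowed past $z$ a symbol pair $c$ with $\epsilon(z)(c)>0$. By
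stationarity, the $(n+1)$st fraction in Eq.~(\ref{eq:limit}) for
$\epsilon(zc)(w)$ is the $n$th fraction for $\epsilon(z)(cw)$ divided by the
$n$th fraction for $\epsilon(z)(c)$. Thus $zc$ is allowed and:
\begin{equation}
\epsilon(zc)(w)=\frac{\epsilon(z)(cw)}{\epsilon(z)(c)}~.
\label{eq:update}
\end{equation}

\begin{definition}
The \emph{\eT} is the following machine on the causal states. In state $s$ and
on input $a$, it emits $b$ with probability $s(c)$, where $c=(a,b)$, and moves
to the state $w\mapsto s(cw)/s(c)$.
\end{definition}

\section{Structural Complexity}

A \emph{rival} is any function $R=\eta(Z)$ of the joint past. Its level sets
partition the pasts. Its \emph{statistical complexity} under input $X$ is the
Shannon entropy $C_X(R)=\Ent[R]$, which is infinite unless the law of $R$ is
concentrated on a countable set. By Eq.~(\ref{eq:probe}), probing does not
change it: $C_{X^*}(R)=C_X(R)$.

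The \emph{channel complexity} is $\sup_X C_X(S)$. The supremum may range over
any fixed class of inputs, such as the stationary ergodic ones.

\section{Reproducing a Channel}

\begin{proposition}[Presentation]
Started in state $s$ and fed $u$, the \eT\ emits $v$ with probability $s(u,v)$.
Started in the law of $S$ given the input past $x_{-\infty:0}$ and fed
$x_{0:L}$, it emits $v$ with probability $\nu_x(Y_{0:L}=v)$.
\end{proposition}

\begin{proof}
After a joint word $w$, the next transition $c$ has probability $s(wc)/s(w)$.
These factors telescope to $s(u,v)$. If one of them vanishes, so does $s(u,v)$.
For the second claim, average Eq.~(\ref{eq:morph}) over output pasts with the
input fixed at $x$.
\end{proof}

\section{Optimality}
\label{sec:opt}

The machine's structural properties can be read off the construction.

\begin{proposition}[Shielding, Unifilarity, Markovity]
\label{prop:structure}
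Under every input process:
(i) $Z$ and $\Yf$ are independent given $(S,\Xf)$;
(ii) $S_{t+1}$ is almost surely a function of $(S_t,X_t,Y_t)$; and
(iii) $S_{t+1}$ is independent of $S_{-\infty:t}$ given $(S_t,X_t)$.
\end{proposition}

\begin{proof}
The right side of Eq.~(\ref{eq:morph}) involves $Z$ only through $S$, which is
(i). Equation~(\ref{eq:update}) is (ii). Together they show that the law of
$S_{t+1}$ given $(Z_t,X_t)$ depends only on $(S_t,X_t)$. Earlier states are
functions of $Z_t$, so (iii) follows.
\end{proof}

We use three textbook properties of conditional mutual information, which takes
values in $[0,\infty]$ \cite{Wyner,Gray}. It obeys the chain rule
$\I[A,B;C|D]=\I[A;C|D]+\I[B;C|A,D]$. It vanishes exactly under conditional
independence. And $\I[A;B|C]\leq\Ent[A]$. Since a rival is a function of $Z$,
the chain rule gives:
\begin{equation}
\I\big[Z;\Yf\big|\Xf\big]
=\I\big[R;\Yf\big|\Xf\big]+\I\big[Z;\Yf\big|R,\Xf\big]~.
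\label{eq:chain}
\end{equation}

\begin{definition}
The \emph{prescience} of $R$ under an input process is $\I[R;\Yf|\Xf]$. The
rival is \emph{prescient} under that input if its prescience equals
$\I[Z;\Yf|\Xf]$.
\end{definition}

\begin{theorem}[Maximal Prescience]
\label{thm:max}
For every input process and every rival $R$:
\[
\I\big[R;\Yf\big|\Xf\big]\leq\I\big[Z;\Yf\big|\Xf\big]
=\I\big[S;\Yf\big|\Xf\big]~.
\]
\end{theorem}

\begin{proof}
The last term of Eq.~(\ref{eq:chain}) is nonnegative, and for $R=S$ it vanishes
by Prop.~\ref{prop:structure}(i).
\end{proof}

\begin{lemma}[Refinement]
\label{lem:refine}
Let $X$ be any input process. If $R$ is prescient under a probe of $X$, with
finite prescience, then $S$ is a function of $R$ almost surely under $X$.
\end{lemma}

\begin{proof}
Work under the probe. The last term of Eq.~(\ref{eq:chain}) vanishes, so we may
replace $Z$ by $R$ on the left of Eq.~(\ref{eq:morph}). That is, for each output
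word $v$ there is a function $g_v$ with:
\begin{equation}
S(X_{0:L},v)=g_v\big(R,\Xf\big)\quad\text{almost surely.}
\label{eq:suff}
\end{equation}
As $\Xf$ is independent of $Z$, we may hold $Z$ fixed and integrate over the set
$[u]$ of input futures that begin with $u$:
\begin{equation}
S(u,v)=\frac{1}{q(u)}\int_{[u]}g_v\big(R,\xf\big)\,q\big(\mathrm{d}\xf\big)
\quad\text{almost surely.}
\label{eq:decode}
\end{equation}
These countably many identities give $S$ as a function of $R$. They involve only
$Z$, whose law is the same under $X$.
\end{proof}

In words, a rival that loses no information when the channel is fed noise knows
the channel's response to every word.

If prescience is instead imposed at each finite horizon, as in the calculations
of Ref.~\cite{BC}, the same proof applies with $Y_{0:L}$ in place of $\Yf$. Only
the finite-horizon informations then need be finite, which is automatic for a
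finite output alphabet.

\begin{theorem}[Minimality]
\label{thm:min}
Let $X$ be any input process. If $R$ is prescient under a probe of $X$, and so
in particular if it is prescient under every input, then $C_X(S)\leq C_X(R)$.
\end{theorem}

\begin{proof}
We may assume $C_X(R)<\infty$. The prescience under the probe is at most
$C_{X^*}(R)=C_X(R)$, so Lemma~\ref{lem:refine} applies. Under $X$, therefore:
\begin{equation}
\Ent[R]=\Ent[R,S]=\Ent[S]+\Ent[R|S]~,
\label{eq:excess}
\end{equation}
and the last term is nonnegative.
\end{proof}

\begin{corollary}
Fix a class of inputs. If $R$ is prescient under a probe of each of them, then
$\sup_X C_X(S)\leq\sup_X C_X(R)$ over that class.
\end{corollary}

\begin{proof}
Take suprema in Theorem~\ref{thm:min}.
\end{proof}

\begin{theorem}[Uniqueness]
\label{thm:unique}
Let $X$ be any input process and let $R=\eta(Z)$ be prescient under a probe of
$X$. If $C_X(R)=C_X(S)<\infty$, then $\eta$ and $\epsilon$ induce the same
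partition on a set of pasts that has probability one under $X$.
\end{theorem}

\begin{proof}
Equation~(\ref{eq:excess}) gives $\Ent[R|S]=0$. So each of $R$ and $S$ is almost
surely a function of the other.
\end{proof}

When $X$ is stationary, every $Z_t$ lies in that set almost surely. The rival's
state process is then the \eT's, transitions included, up to the names of the
states.

\section{Examples Revisited}
\label{sec:examples}

\subsection{Stationary Tests Do Not Suffice}

The Delay Channel's causal state amounts to the bit $X_{-1}$. Define a rival by
setting $R=\star$ if the entire input past alternates and $R=X_{-1}$ otherwise.

This rival is prescient under \emph{every stationary} input. To see this, let
$A_t$ be the event that $X_{-\infty:t}$ alternates. Then $A_1\subseteq A_0$, and
by stationarity the two events have equal probability. So $X_{-1}=1-X_0$ almost
surely on $\{R=\star\}$. It follows that $(R,\Xf)$ determines $\Yf$, and the
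last term of Eq.~(\ref{eq:chain}) vanishes.

Under the Period-2 Process, however, $R$ is constant:
\[
C_X(R)=0<1\text{ bit}=C_X(S)~.
\]
Thus minimality is false if prescience is required only under the driving input,
or even under all stationary inputs. The probe detects the defect. Under it, the
past carries one bit about future output and $R$ carries none.

\subsection{Finiteness Cannot Be Dropped}

The Sticky Channel's causal state amounts to $Y_{-1}$, so $C_X(S)=\infty$ for
every $X$. Under every input, the rival $(Y_{-2},Y_{-1})$ is prescient and has
the same infinite complexity. Yet it is strictly finer than $S$. So
Theorem~\ref{thm:unique} needs its finiteness assumption.

So does Lemma~\ref{lem:refine}. The rival $R=\max(Y_{-1},1)$ merges two causal
states of positive probability. If $B$ is the coin tossed at time $0$, then:
\[
\I[R;Y_0]\geq\I[R;Y_0|B]-\Ent[B]=\tfrac12\Ent[R]-1=\infty~.
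\]
The output is independent of the input, so under every input $R$ has infinite
prescience and is therefore prescient.

\section{Discussion}

\subsection{Related Work: Optimality Proofs}

Causal states are due to Crutchfield and Young \cite{CY}. The sequence of
prescience, refinement, minimality, and uniqueness appears for processes in
Shalizi and Crutchfield \cite{SC}. Shalizi's thesis \cite{Thesis} treats an
earlier form of the transducer, with unifilarity built into the definition. The
results reproved here, and their names, are those of Ref.~\cite{BC}.

The proof in Ref.~\cite{BC} converts prescience into a limit of finite-horizon
entropy differences and obtains maximal prescience by data processing. For
refinement it starts afresh. It expands each rival morph as a countable mixture
of causal-state morphs, applies concavity of entropy, requires equality at every
horizon, and analyzes the equality case. Here Eq.~(\ref{eq:chain}) serves for
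both maximal prescience and refinement, and the integral in
Eq.~(\ref{eq:decode}) finishes the job. There are no sums over states and no
limits of entropies. Convexity survives only in the general fact that zero
information means independence.

The probe also repairs a step. The mixture in Ref.~\cite{BC} uses the weights
$\Prob(S|R)$ where the law of total probability calls for $\Prob(S|R,\Xf)$. Its
equality case further needs the input to supply words that distinguish the
states. A probe meets both requirements. The Period-2 example violates the
first. Appendix~\ref{app:driving} shows that our argument also applies whenever
the driving input meets both.

For processes without input, the chain-rule route is classical. Preserving
information characterizes sufficiency \cite{KL}, and the conditional law is a
minimal sufficient statistic \cite{Bahadur}. See Refs.~\cite{Notes,JMC} for this
view of causal states. We claim no novelty for it. Applied to a channel it yields
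Eq.~(\ref{eq:suff}), which by Sec.~\ref{sec:examples} does not imply minimality.
What we add is the probe that leads from there to Eq.~(\ref{eq:decode}) while
preserving the state distribution of an arbitrary input. Randomizing inputs is
itself an old idea in experiment design, and IID driving of transducers is used,
for example, by Lau \cite{Lau}. Baltieri et al.~\cite{Baltieri} study how
restricting the possible continuations can merge canonical states.

\subsection{Related Work: Machines of Morphs}

Using the conditional law as the state goes back to Knight \cite{Knight}.
Equation~(\ref{eq:limit}) is the channel version of the limit used for processes
in Refs.~\cite{TC,LC}. Equation~(\ref{eq:update}) is the update rule of
predictive state representations \cite{PSR}, a probabilistic form of Nerode's
construction \cite{Nerode}. Virgo \cite{Virgo} exhibits the machine of all
controlled processes as a terminal unifilar machine.

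Rosas, Boyd, and Baltieri \cite{RBB} and Cifuentes \cite{Cifuentes} prove that
predictive transducers reduce to the \eT. They work with finite histories, and
their rivals are machines already known to generate the channel on every input
sequence. In Ref.~\cite{Cifuentes}, for instance, each state compatible with a
history generates that history's morph by definition. That is the conclusion of
Lemma~\ref{lem:refine}. The rivals here, as in Ref.~\cite{BC}, are arbitrary
partitions of infinite pasts, of which only an information equality is assumed.

\section{Conclusion}

A channel's stored information is fixed by the input's past, while its
predictions are tested by the input's future. Causality lets us choose the two
separately. Once they are independent, the chain rule and one integral show that
a prescient rival of finite entropy determines the causal state. Its excess
complexity is then exactly $\Ent[R|S]$, which gives both minimality and
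uniqueness.

\appendix

\section{Prescience under the Driving Input}
\label{app:driving}

Often the driving input can do the work of a probe. Case (a) below is the
setting that the calculation in Ref.~\cite{BC} presupposes.

\begin{proposition}
Lemma~\ref{lem:refine} and Theorems~\ref{thm:min} and~\ref{thm:unique} hold with
prescience measured under $X$ itself in either of the following cases.
\begin{enumerate}
\item[(a)] $R$ is countably valued. In each cell $\{R=r\}$ of positive
probability, $S$ and $\Xf$ are conditionally independent, and any two distinct
causal states meeting the cell differ at some $(u,v)$ with
$\Prob(X_{0:L}=u\mid R=r)>0$.
\item[(b)] The law of some probe $X^*$ is absolutely continuous with respect to
that of $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $R$ is prescient under $X$ with finite prescience, Eq.~(\ref{eq:suff}) holds
under $X$ as before.

In case (a), condition on $R=r$ and let $q_r$ be the resulting law of $\Xf$.
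Hold $S$ fixed and integrate as in Eq.~(\ref{eq:decode}), with $q_r$ in place of
$q$. Then $S(u,v)$ is almost surely constant on the cell whenever $q_r(u)>0$.
These values distinguish the states, so $S$ is almost surely constant on the
cell.

In case (b), both inputs pass through the same channel, so absolute continuity
carries over to the joint laws. Equation~(\ref{eq:suff}) therefore also holds
under $X^*$, and the proof of the lemma continues unchanged.

The two theorems follow as before, since prescience under $X$ is at most
$C_X(R)$.
\end{proof}

Case (b) covers every stationary Markov input whose transition probabilities are
all positive, including every IID input of full support. Indeed, take $q$ to be
the law of the input's own future. Then $X$ has the positive density
$\Prob(x_0|x_{-1})/\Prob(x_0)$ with respect to $X^*$, so the two have the same
null sets.

\begin{thebibliography}{99}

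\bibitem{BC}
N.~Barnett and J.~P. Crutchfield.
Computational mechanics of input-output processes: Structured transformations
and the $\epsilon$-transducer.
{\em J. Stat. Phys.}, 161:404--451, 2015. arXiv:1412.2690.

\bibitem{Williams}
D.~Williams.
{\em Probability with Martingales}.
Cambridge University Press, 1991.

\bibitem{Wyner}
A.~D. Wyner.
A definition of conditional mutual information for arbitrary ensembles.
{\em Information and Control}, 38:51--59, 1978.

\bibitem{Gray}
R.~M. Gray.
{\em Entropy and Information Theory}.
Springer-Verlag, New York, 1990.

\bibitem{CY}
J.~P. Crutchfield and K.~Young.
Inferring statistical complexity.
{\em Phys. Rev. Lett.}, 63:105--108, 1989.

\bibitem{SC}
C.~R. Shalizi and J.~P. Crutchfield.
Computational mechanics: Pattern and prediction, structure and simplicity.
{\em J. Stat. Phys.}, 104:817--879, 2001.

\bibitem{Thesis}
C.~R. Shalizi.
{\em Causal Architecture, Complexity and Self-Organization in Time Series and
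Cellular Automata}.
PhD thesis, University of Wisconsin, Madison, 2001.

\bibitem{KL}
S.~Kullback and R.~A. Leibler.
On information and sufficiency.
{\em Ann. Math. Stat.}, 22:79--86, 1951.

\bibitem{Bahadur}
R.~R. Bahadur.
Sufficiency and statistical decision functions.
{\em Ann. Math. Stat.}, 25:423--462, 1954.

\bibitem{Notes}
C.~R. Shalizi.
Prediction processes; Markovian (and conceivably causal) representations of
stochastic processes. Online notes, 2016, updated 2025.
\url{https://bactra.org/notebooks/prediction-process.html}.

\bibitem{JMC}
R.~G. James, J.~R. Mahoney, and J.~P. Crutchfield.
Information trimming: Sufficient statistics, mutual information, and
predictability from effective channel states.
{\em Phys. Rev. E}, 95:060102, 2017.

\bibitem{Lau}
H.~W. Lau.
Predictive information beyond output statistics.
arXiv:2612.47184, 2026.

\bibitem{Baltieri}
M.~Baltieri, F.~Torresan, Y.~Zhang, A.~Boyd, and F.~E. Rosas.
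World models of environment, agent and joint agent-environment systems.
arXiv:2608.20401, 2026.

\bibitem{Knight}
F.~B. Knight.
A predictive view of continuous time processes.
{\em Ann. Probab.}, 3:573--596, 1975.

\bibitem{TC}
N.~F. Travers and J.~P. Crutchfield.
Equivalence of history and generator $\epsilon$-machines.
arXiv:1111.4500, 2011.

\bibitem{LC}
S.~P. Loomis and J.~P. Crutchfield.
Topology, convergence, and reconstruction of predictive states.
arXiv:2109.09203, 2021.

\bibitem{PSR}
M.~L. Littman, R.~S. Sutton, and S.~Singh.
Predictive representations of state.
In {\em Advances in Neural Information Processing Systems 14}, 2001.

\bibitem{Nerode}
A.~Nerode.
Linear automaton transformations.
{\em Proc. Amer. Math. Soc.}, 9:541--544, 1958.

\bibitem{Virgo}
N.~Virgo.
Unifilar machines and the adjoint structure of Bayesian filtering.
arXiv:2305.02826, 2023.

\bibitem{RBB}
F.~E. Rosas, A.~Boyd, and M.~Baltieri.
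AI in a vat: Fundamental limits of efficient world modelling for agent
sandboxing and interpretability.
arXiv:2504.04608, 2025.

\bibitem{Cifuentes}
S.~Cifuentes.
Approximate homomorphisms and convergent representations in transducers.
arXiv:2608.20428, 2026.

\end{thebibliography}

\end{document}
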